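# Decay Balancing Is Within One Percent of Optimal for Every Prior on Market Response

Claude

*Autonomous unpublished manuscript*

**Abstract**

A vendor sells a finite inventory to customers who arrive at an unknown Poisson rate. He learns the rate from sales and seeks to maximize expected discounted revenue. Farias and Van Roy introduced the decay balancing heuristic for this problem. They proved that it earns at least one third of the optimal revenue when the prior is Gamma, reservation prices are exponential, and there are at least two units to sell.

We prove that the same heuristic earns at least 100/101 of the optimal revenue. This holds for every prior with finite mean, every reservation price distribution with non-decreasing hazard rate, and every inventory level. Examples show that the constant cannot be raised to 0.999, and that no positive constant is possible if the hazard rate condition is weakened to regularity.

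Keywords: dynamic pricing; demand learning; revenue management; performance guarantees.

## 1 Introduction

A gallery holds a small edition of prints by a new artist. No more will be made, and nobody knows how many collectors will take an interest. A low price reveals the size of the market quickly, but may give away prints that a large market would have paid well for. A high price protects the stock, but delays both revenue and information. How much can the gallery lose by settling this tradeoff with a simple rule?

Gallego and van Ryzin (1994) formulated the standard model of such a vendor, with Poisson arrivals of known rate. Aviv and Pazgal (2005) placed a prior on the rate and studied certainty equivalent pricing. Araman and Caldentey (2009) proposed pricing greedily with respect to the expected revenue of a clairvoyant who observes the rate. Farias and Van Roy (2010) used the same approximation differently. Their *decay balancing* heuristic sets the price so that the rate at which value is generated matches the rate at which the clairvoyant's value is lost to discounting.

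The main theorem of Farias and Van Roy (their Theorem 3) guarantees one third of the optimal revenue. It requires a Gamma prior, exponential reservation prices, and at least two units of inventory. Their bounds for other reservation price distributions also require a Gamma prior, and tend to zero as its coefficient of variation grows. We are not aware of any later improvement.

We analyze the same heuristic for an arbitrary prior with finite mean and arbitrary reservation prices with non-decreasing hazard rate. The results are as follows.

- Decay balancing earns at least $100/101$ of the optimal revenue, and more than $0.72$ of the clairvoyant's revenue (Theorem 3).
- The optimal policy earns at least $e/(1+e)>0.73$ of the clairvoyant's revenue (Theorem 1).
- For a Gamma prior with shape $a$, the relative loss of decay balancing is also at most $1/(8a^2)$ (Theorem 2). The corresponding bound of Farias and Van Roy is of order $a^{-1/2}$.

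Several of our tools are borrowed. Bounding a loss by integrating a Bellman residual is standard, and appears as Lemma 6 of Farias and Van Roy (2010). Comparing a distribution of monotone hazard rate with an exponential is classical (Barlow and Proschan 1965). We use a pathwise version of the deterministic relaxation of Gallego and van Ryzin (1994). It leads to the problem of consuming a resource of unknown size, studied by Kemp (1976), Loury (1978) and Kumar (2005). The new steps are a loss bound that is quadratic in the error of the clairvoyant approximation, and a family of markdown schedules that controls this error for all priors at once.

Other work gives guarantees in related models. Chen and Farias (2013) analyze re-optimized prices when market size follows a Gaussian process. Besbes and Zeevi (2009) and den Boer and Zwart (2015) bound asymptotic regret when the demand function is unknown. These results concern different policies and benchmarks.

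Section 2 describes the model, Section 3 characterizes optimal values, and Section 4 recalls decay balancing. Section 5 proves the performance bounds, and Section 6 shows how far they could be strengthened. Section 7 concludes. Proofs not given in the text are in the appendix.

## 2 Problem Formulation

The vendor starts with $x_0\ge1$ units. Customers arrive according to a Poisson process of rate $\lambda$, where $\lambda$ is drawn from a prior $\nu$ on $(0,\infty)$ with finite mean. A customer buys one unit if her reservation price is at least the posted price. Reservation prices are independent with distribution $F$, and we write $\overline F=1-F$. The vendor observes only sales.

**Assumption 1.** *For some $\bar p\in(0,\infty]$, $F$ has a density $f$ that is continuous and positive on $(0,\bar p)$ and vanishes outside $[0,\bar p]$. The hazard rate $\rho=f/\overline F$ is non-decreasing on $(0,\bar p)$.*

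This is implied by Assumption 1 of Farias and Van Roy, and it also admits bounded supports. It is in force everywhere except in Proposition 2.

A policy chooses the price $p_t\in[0,\infty]$ as a measurable function of $t$ and the times of earlier sales. An infinite price yields no sales and no revenue. Define the *exposure*
$$b_t=\int_0^t\overline F(p_s)\,ds .$$
Until the time $\tau$ at which stock runs out, sales have intensity $\lambda\overline F(p_t)$. We may therefore construct the number of sales as $n_t=N(\lambda b_t)$, where $N$ is a unit rate Poisson process independent of $\lambda$ (see Brémaud 1981). With $x$ units and discount rate $\alpha>0$, a policy $\pi$ earns
$$J^\pi_\lambda(x)=E\Big[\int_0^\tau e^{-\alpha t}\lambda\,p_t\overline F(p_t)\,dt\;\Big|\;\lambda\Big].\tag{1}$$

Changing the units of time and money affects neither revenue ratios nor the decay balancing rule. We therefore assume that
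$$\alpha=1,\qquad \max_p\,p\overline F(p)=1 .$$

Let $M_n(b)=\int\lambda^ne^{-\lambda b}\,\nu(d\lambda)$. A state is either the initial state $z_0=(0,0)$ or a pair $z=(n,b)$ with $0\le n\le x_0$ and $b>0$. In state $z$ the inventory is $x=x_0-n$ and the posterior is $\lambda^ne^{-\lambda b}\nu(d\lambda)/M_n(b)$. We write $E_z$ for expectation under the posterior, and
$$\mu(z)=E_z[\lambda]=\frac{M_{n+1}(b)}{M_n(b)},\qquad J^\pi(z)=E_z[J^\pi_\lambda(x)],\qquad J^*(z)=\sup_\pi J^\pi(z).$$
Every posterior has finite mean. Each state with $x\ge1$ is thus the initial state of another instance, and a bound proved for all initial states holds in all such states.

## 3 Optimal Pricing

For real $c$, define
$$\Phi(c)=\sup_p\overline F(p)(p-c).$$
This is the best expected profit from one customer when a sale has opportunity cost $c$. Our normalization gives $\Phi(0)=1$.

Let $c(p)=p-1/\rho(p)$. This function is continuous and strictly increasing. It has a unique zero $p^*$, and maps $[p^*,\bar p)$ onto $[0,\bar p)$. The derivative of $\overline F(p)(p-c)$ in $p$ is $f(p)(c-c(p))$, so
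$$\Phi(c(p))=\overline F(p)/\rho(p)\qquad\text{for }p\in[p^*,\bar p).\tag{2}$$
Thus $\Phi$ decreases continuously and strictly from 1 to 0 on $[0,\bar p)$. The revenue $p\overline F(p)$ does the same on $[p^*,\bar p)$.

Assumption 1 makes $\log\overline F$ concave. Hence
$$\overline F(p')\le\overline F(p)\,e^{-\rho(p)(p'-p)}\qquad\text{for }p\in(0,\bar p),\ p'\ge0.\tag{3}$$
The function $\Phi$ inherits this property.

**Lemma 1.** *Let $p\in[p^*,\bar p)$ and $c=c(p)$. Then $\Phi(c')\le\Phi(c)\,e^{-\rho(p)(c'-c)}$ for all real $c'$.*

### 3.1 Known Arrival Rate

Let $J^*_\lambda(x)=\sup_\pi J^\pi_\lambda(x)$, and for $x\ge1$ let $\Delta_\lambda(x)=J^*_\lambda(x)-J^*_\lambda(x-1)\ge0$. The standard Hamilton–Jacobi–Bellman (HJB) equation for this finite state problem (Farias and Van Roy 2010, equation (1)) is
$$J^*_\lambda(0)=0,\qquad J^*_\lambda(x)=\lambda\,\Phi(\Delta_\lambda(x))\quad\text{for }x\ge1.\tag{4}$$
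We have $0<J^*_\lambda(x)\le\lambda$ for $x\ge1$.

### 3.2 Unknown Arrival Rate

For a general prior it is convenient to use the unnormalized values
$$U_n(b)=M_n(b)\,J^*(n,b).$$
Their convexity supplies all the smoothness we need.

**Lemma 2.** *Each $U_n$ is convex and non-increasing on $(0,\infty)$, and $U_0$ is continuous at $0$. If $n<x_0$ and $U_n$ is differentiable at $b>0$, then*
$$U_n(b)=M_{n+1}(b)\,\Phi(c^*),\qquad\text{where}\quad c^*=-\frac{U_{n+1}(b)+U_n'(b)}{M_{n+1}(b)}.$$

## 4 Decay Balancing

The clairvoyant's value is $\tilde J(z)=E_z[J^*_\lambda(x)]$. For $x\ge1$,
$$0<J^*(z)\le\tilde J(z)\le\mu(z).$$
Following Farias and Van Roy, the decay balancing price $\pi_{\rm db}(z)$ is the solution $p$ of
$$\mu(z)\,\frac{\overline F(p)}{\rho(p)}=\alpha\tilde J(z),\tag{5}$$
where $\alpha=1$ in our units.

Since $\overline F/\rho$ is strictly decreasing, the solution is unique. By (2), it exists, lies in $[p^*,\bar p)$, and is continuous in $b$. Between sales, exposure follows $\dot b=\overline F(\pi_{\rm db}(n,b))$. The right side is continuous, positive and bounded, so this equation has a unique solution.

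The next lemma converts a bound on a Bellman residual into a bound on revenue.

**Lemma 3.** *Let $\epsilon\ge0$. Let $K_0,\dots,K_{x_0}$ be non-negative, non-increasing convex functions on $(0,\infty)$, with $K_{x_0}=0$ and with $K_0$ extending continuously to $0$. Suppose that*
$$K_n(b)-\overline F(p)\big(K_{n+1}(b)+K_n'(b)\big)\le(1+\epsilon)\,M_{n+1}(b)\,p\overline F(p),\qquad p=\pi_{\rm db}(n,b),\tag{6}$$
*whenever $n<x_0$ and $K_n$ is differentiable at $b>0$. Then $K_0(0)\le(1+\epsilon)J^{\pi_{\rm db}}(z_0)$.*

## 5 Bounds on Performance Loss

The analysis has three steps. For a state with $x\ge1$, define
$$\theta(z)=\frac{J^*(z)}{\tilde J(z)}\in(0,1],\qquad u(z)=\log\frac{\mu(z)}{\tilde J(z)}\ge0 .$$
The first quantity measures the accuracy of the clairvoyant approximation. The second measures the scarcity of inventory, since $\mu(z)$ is the value of an unlimited stock. Also let
$$\psi(\theta)=\theta-1-\log\theta .$$
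This function is convex and decreasing on $(0,1]$, and vanishes to second order at $\theta=1$.

We first show that decay balancing loses value at a rate of at most $\psi(\theta)/(1+u)$ times its own revenue rate. We then bound $\theta$ from below in terms of $u$, by constructing price schedules that perform well for every $\lambda$. Finally, we check that these bounds give $\psi(\theta)/(1+u)\le1/100$.

### 5.1 A Second Order Bound on Performance Loss

**Lemma 4.** *If $\psi(\theta(z))\le\epsilon\,(1+u(z))$ in every state with $x\ge1$, then $J^*(z_0)\le(1+\epsilon)J^{\pi_{\rm db}}(z_0)$.*

**Proof:** We verify (6) for $K_n=U_n$. Fix a state at which $U_n$ is differentiable. Let $p$ be the decay balancing price, let $c=c(p)$ and $\rho=\rho(p)$, and take $c^*$ from Lemma 2. By (2), (5) and Lemma 2,
$$\Phi(c)=e^{-u},\qquad\Phi(c^*)=\theta\,\Phi(c),\qquad\overline F(p)=\rho\,\Phi(c).$$
Lemma 1 with $c'=0$ gives $\rho c\ge u$, and so
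$$p\overline F(p)=\Phi(c)(1+\rho c)\ge\Phi(c)(1+u).$$
Lemma 1 with $c'=c^*$ gives $\rho(c^*-c)\le-\log\theta$, and so
$$\Phi(c^*)+\overline F(p)c^*-p\overline F(p)=\Phi(c)\big(\theta-1+\rho(c^*-c)\big)\le\Phi(c)\,\psi(\theta).\tag{7}$$
The right side is at most $\epsilon\,p\overline F(p)$. By Lemma 2, the left side of (6) equals $M_{n+1}(b)\big(\Phi(c^*)+\overline F(p)c^*\big)$. Thus (6) holds, and Lemma 3 applies. □

### 5.2 Optimal Versus Clairvoyant Revenue

A *schedule* is a deterministic price path. For $B>0$, let
$$v(B)=\sup\Big\{\int_0^\infty e^{-t}p_t\overline F(p_t)\,dt\ :\ \int_0^\infty\overline F(p_t)\,dt\le B\Big\}.$$
This is the best revenue obtainable from a known exposure budget $B$. A fixed schedule that is cut off when it exhausts the budget earns
$$g(B)=\int_0^\infty e^{-t}p_t\overline F(p_t)\,\mathbf 1\{b_t<B\}\,dt .$$
The following reduction removes both the prior and the inventory level from the problem.

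**Lemma 5.** *Let $k\ge0$ and $\eta\in\mathbb R$. If some schedule satisfies $g(B)\ge k\,v(B)-\eta$ for all $B>0$, then $J^*(z)\ge k\tilde J(z)-\eta\,\mu(z)$ in every state with $x\ge1$.*

To bound $v$, define $C(w)$ for $w>0$ by $\Phi(C(w))=e^{-w}$, and let
$$\beta(w)=\int_w^\infty\frac{e^{-s}}{C(s)}\,ds .$$

**Lemma 6.** *The function $\beta$ maps $(0,\infty)$ onto $(0,\infty)$, and $v(\beta(w))\le e^{-w}$.*

We will specify schedules through their revenue rates $p_t\overline F(p_t)$. The next lemma lets one specification serve every $F$.

**Lemma 7.** *Let $P\ge1$, and let $p\in[p^*,\bar p)$ satisfy $p\overline F(p)=Pe^{1-P}$. Then for all $w\ge0$,*
$$\Phi(wp/P)\le\max\{1-w/P,\ e^{-w}\}.$$

Call a function $P:[0,\infty)\to[1,\infty)$ a *profile* if it is continuous and piecewise continuously differentiable, $\int_0^\infty e^{P(s)-s}ds<\infty$, and
$$P(w)-wP'(w)\ge P(w)\,e^{P(w)-1-w}\tag{8}$$
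wherever $P'$ exists. For a profile and $w>0$, define
$$T(w)=\int_w^\infty\frac{e^{P(s)-1-s}}{s}\,ds,\qquad k(w)=\frac{e^{-T(w)}P(w)}{w},\qquad G(w)=\int_w^\infty k(s)e^{-s}\,ds .$$

**Lemma 8.** *For every profile, every $m>0$, and every state with $x\ge1$,*
$$J^*(z)\ge k(m)\,\tilde J(z)-\big(k(m)e^{-m}-G(m)\big)\mu(z).$$

**Proof:** Let $p(w)\in[p^*,\bar p)$ be the price with $p(w)\overline F(p(w))=P(w)e^{1-P(w)}$. The function $T$ is a decreasing bijection of $(0,\infty)$ onto itself. Consider the schedule that posts $p(w)$ at time $T(w)$.

By (8) and $e^{P-1}\ge P$,
$$\Big(\frac{w}{P(w)}\Big)'\ge\frac{e^{P(w)-1-w}}{P(w)}\ge e^{-w}.$$
Integrating from 0 gives $1-w/P(w)\le e^{-w}$. Lemma 7 then yields $\Phi(wp(w)/P(w))\le e^{-w}$, that is,
$$C(w)\le w\,p(w)/P(w).$$

Now change variables by $t=T(s)$. The exposure used by time $T(w)$ is
$$\int_w^\infty\frac{P(s)}{s\,p(s)}\,e^{-s}\,ds\le\beta(w),$$
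and the discounted revenue earned by that time is $G(w)$. Exposure is strictly increasing in time, so $g(\beta(w))\ge G(w)$.

Condition (8) also makes $k$ non-increasing, because
$$(\log k)'=\frac{Pe^{P-1-w}+wP'-P}{wP}\le0 .$$
Hence, whether $w\le m$ or $w\ge m$,
$$G(w)\ge G(m)+k(m)\big(e^{-w}-e^{-m}\big).$$
By Lemma 6, every $B>0$ equals $\beta(w)$ for some $w$, and $e^{-w}\ge v(B)$. Therefore $g(B)\ge k(m)v(B)-\big(k(m)e^{-m}-G(m)\big)$, and Lemma 5 completes the proof. □

For $\gamma\ge1$, let
$$P_\gamma(w)=\gamma s+e^{-s},\qquad\text{where }s=w/(1+\gamma).$$

**Lemma 9.** *The function $P_e$ is a profile. So is $w\mapsto P_3(\min\{w,m\})$, for each $m\in(0,4]$.*

**Theorem 1.** *In every state with $x\ge1$,*
$$\frac{J^*(z)}{\tilde J(z)}\ge\max\Big\{\frac{e}{1+e},\ \ 0.808-0.0024\,e^{u(z)},\ \ 0.908-0.0274\,e^{u(z)}\Big\}.$$

**Proof:** Apply Lemma 8 to $P_e$ and let $m\to\infty$. Since $k(m)\to e/(1+e)$ and $G(m)\ge0$, the first bound follows.

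Next apply Lemma 8 to $P_3(\min\{w,m\})$, with the same $m$. This profile equals the constant $Q=P_3(m)$ on $[m,\infty)$. With $E_1(m)=\int_m^\infty s^{-1}e^{-s}ds$, we obtain
$$T(m)=e^{Q-1}E_1(m),\qquad k(m)=\frac{Qe^{-T(m)}}{m},\qquad G(m)=Qe^{1-Q}\big(1-e^{-T(m)}\big).$$
The values below are rounded to the digits shown. The exponential integral $E_1$ is tabulated in Abramowitz and Stegun (1964, Chapter 5).

| $m$ | $E_1(m)$ | $Q$ | $T(m)$ | $k(m)$ | $G(m)$ | $k(m)e^{-m}-G(m)$ |
|---|---|---|---|---|---|---|
| 4 | 0.00377935 | 3.36788 | 0.04034 | 0.80868 | 0.01248 | 0.00234 |
| 2 | 0.04890051 | 2.10653 | 0.14787 | 0.90849 | 0.09576 | 0.02719 |

Dividing the inequality of Lemma 8 by $\tilde J(z)$ gives the other two bounds. □

### 5.3 A Bound for Gamma Priors

Lemma 4 also controls how quickly the loss vanishes as the prior concentrates. We use the following estimate.

**Lemma 10.** *If $\nu$ is a Gamma distribution with shape $a$, then $\tilde J(z_0)\le\big(1+\frac1{2a}\big)J^{\pi_{\rm db}}(z_0)$.*

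**Theorem 2.** *If $\nu$ is a Gamma distribution with shape $a$, then*
$$\frac{J^{\pi_{\rm db}}(z_0)}{J^*(z_0)}\ge\frac{1}{1+1/(8a^2)} .$$

**Proof:** Every posterior is Gamma with shape at least $a$. By Lemma 10, $d=-\log\theta(z)$ lies in $[0,1/(2a)]$ in every state with $x\ge1$. Hence
$$\psi(\theta(z))=e^{-d}-1+d\le d^2/2\le1/(8a^2),$$
and Lemma 4 applies. □

The coefficient of variation of the prior is $a^{-1/2}$. The loss is thus at most of fourth order in it, whereas Theorem 2 of Farias and Van Roy gives a first order bound.

### 5.4 A Uniform Performance Bound for All Priors

**Theorem 3.** *For every prior with finite mean, every reservation price distribution satisfying Assumption 1, every discount rate, and every $x_0\ge1$,*
$$\frac{J^{\pi_{\rm db}}(z_0)}{J^*(z_0)}\ge\frac{100}{101}\qquad\text{and}\qquad\frac{J^{\pi_{\rm db}}(z_0)}{\tilde J(z_0)}\ge\frac{100}{101}\cdot\frac{e}{1+e}>0.72 .$$

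**Proof:** By Lemma 4, the first claim follows if $\psi(\theta)\le(1+u)/100$ in every state. Theorem 1 gives $\theta\ge\theta_i(u)$ for each of the following functions, which we use on the intervals indicated:
$$\begin{aligned}
\theta_1(u)&=0.908-0.0274\,e^u &&\text{on }[0,\log4],\\
\theta_2(u)&=0.808-0.0024\,e^u &&\text{on }[\log4,\log32],\\
\theta_3(u)&=e/(1+e) &&\text{on }[\log32,\infty).
\end{aligned}$$
On its interval, each $\theta_i$ is concave and takes values in $(0,1)$. Since $\psi$ is convex and decreasing, $\psi(\theta_i(u))-(1+u)/100$ is convex in $u$. For $i=3$ it is also decreasing. It therefore suffices to check the finite endpoints.

| $u$ | Lower bound on each $\theta_i$ used at $u$ | $\psi$ at that bound | $(1+u)/100$ |
|---|---|---|---|
| $0$ | 0.880 | $<0.0079$ | $0.01$ |
| $\log4$ | 0.798 | $<0.0237$ | $>0.0238$ |
| $\log32$ | 0.731 | $<0.0444$ | $>0.0446$ |

This proves the first claim. The second follows from the first and Theorem 1. □

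## 6 Limits of the Guarantee

The loss allowed by Theorem 3 is within a factor of ten of the true worst case.

**Proposition 1.** *There is an instance with one unit, exponential reservation prices and a two-point prior in which $J^{\pi_{\rm db}}(z_0)<0.999\,J^*(z_0)$.*

A common weakening of the hazard rate condition is *regularity*, which asks only that $p-1/\rho(p)$ be increasing. It does not support any guarantee that is uniform over priors.

**Proposition 2.** *Let $x_0=1$ and $\overline F(p)=(1+p)^{-2}$, which is regular. The infimum of $J^{\pi_{\rm db}}(z_0)/J^*(z_0)$ over priors with bounded support is zero.*

## 7 Discussion and Conclusions

Decay balancing is nearly optimal even though the value it relies on may noticeably overstate what the vendor can earn. There are two reasons. An error in the value causes only a second order loss in revenue. Moreover, our bound on that error is weakest when inventory is scarce, and prices are then high enough that the loss is a smaller share of revenue.

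We have not determined the best possible constant in Theorem 3. It lies between $100/101$ and $0.999$. We also leave open whether a comparable guarantee holds in the model of Farias and Van Roy with several stores, where one store's price affects what the others learn.

## Appendix

### A Proofs for Sections 3 and 4

**Proof of Lemma 1.** Write $\rho=\rho(p)$. For every $p'\ge0$ we have $p'-c'\le\rho^{-1}e^{\rho(p'-c')-1}$. Together with (3), this gives
$$\overline F(p')(p'-c')\le\frac{\overline F(p)}{\rho}\,e^{\rho(p-c')-1}=\Phi(c)\,e^{-\rho(c'-c)} .\qquad\square$$

**Proof of Lemma 2.** By definition,
$$U_n(b)=\sup_\pi\int\lambda^ne^{-\lambda b}J^\pi_\lambda(x_0-n)\,\nu(d\lambda)\le M_{n+1}(b).$$
Each function under the supremum is convex and non-increasing in $b$, so the same is true of $U_n$. Exchanging the supremum with the monotone limit $b\downarrow0$ shows that $U_0$ is continuous at 0.

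Before its first sale, a policy follows a schedule. Write $b_t=b+\int_0^t\overline F(p_s)ds$. Given $\lambda$, the time of the first sale has density $\lambda\overline F(p_t)e^{-\lambda(b_t-b)}$. Conditioning on this time gives
$$U_n(b)=\sup_{p(\cdot)}\int_0^\infty e^{-t}\,\overline F(p_t)\big[p_tM_{n+1}(b_t)+U_{n+1}(b_t)\big]dt .\tag{9}$$
Here "$\le$" is immediate. For "$\ge$", note that $U_{n+1}$ and the unnormalized value of any fixed policy are continuous in exposure. A continuation policy that is $\delta$-optimal at one exposure is therefore $2\delta$-optimal nearby. Countably many such neighborhoods cover $(0,\infty)$, which gives a measurable choice of $2\delta$-optimal continuations.

Splitting (9) at time $h$ gives
$$U_n(b)=\sup_{p(\cdot)}\Big\{\int_0^he^{-t}\,\overline F(p_t)\big[p_tM_{n+1}(b_t)+U_{n+1}(b_t)\big]dt+e^{-h}U_n(b_h)\Big\}.$$
Suppose $U_n$ is differentiable at $b>0$. We have $0\le b_t-b\le t$, $\overline F\le1$ and $p\overline F(p)\le1$. The expression in braces therefore equals
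$$(1-h)U_n(b)+\int_0^h\overline F(p_t)\big[p_tM_{n+1}(b)+U_{n+1}(b)+U_n'(b)\big]dt+o(h),$$
uniformly over schedules. The supremum of this integral is $hM_{n+1}(b)\Phi(c^*)$. Subtract $U_n(b)$, divide by $h$, and let $h\downarrow0$. □

**Proof of Lemma 3.** Let $D_n(b)=M_n(b)J^{\pi_{\rm db}}(n,b)$. Fix a state $(n,b)$ with $n<x_0$. Let $p_t$ and $b_t$ be the price and exposure under decay balancing, started there, as long as no sale occurs. Conditioning on the first sale gives
$$D_n(b)=\int_0^\infty e^{-t}\,\overline F(p_t)\big[p_tM_{n+1}(b_t)+D_{n+1}(b_t)\big]dt .\tag{10}$$

The path $b_t$ is continuously differentiable and strictly increasing. The convex function $K_n$ is locally Lipschitz on $(0,\infty)$ and differentiable outside a countable set. Also, $K_n(b_t)$ is bounded, and continuous at $t=0$. Integrating the derivative of $e^{-t}K_n(b_t)$ therefore gives
$$K_n(b)=\int_0^\infty e^{-t}\big[K_n(b_t)-\overline F(p_t)K_n'(b_t)\big]dt .\tag{11}$$

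If $K_{n+1}\le(1+\epsilon)D_{n+1}$, then (6), (10) and (11) give $K_n\le(1+\epsilon)D_n$. Since $K_{x_0}=D_{x_0}=0$, backward induction proves the claim. □

### B Proofs for Section 5

**Proof of Lemma 5.** Treat $z$ as the initial state, and let $S$ be the $x$th point of $N$. Stock remains at time $t$ exactly when $b_t<S/\lambda$. Under any policy, the realized price path up to $\tau$ thus has total exposure at most $S/\lambda$. The law of $S$ does not depend on the policy or on $\lambda$, so (1) gives
$$J^*_\lambda(x)\le\lambda\,E[v(S/\lambda)\mid\lambda].$$
Following the given schedule until stock runs out earns
$$\lambda\,E[g(S/\lambda)\mid\lambda]\ge kJ^*_\lambda(x)-\eta\lambda .$$
Now average over $\lambda$. □

**Proof of Lemma 6.** The function $C$ is positive and increasing, so $\beta$ is finite and continuous, and tends to 0 at infinity. Lemma 1 at $p^*$ gives $\Phi(c)\le e^{-c/p^*}$. Hence $C(s)\le p^*s$, and $\beta(w)\to\infty$ as $w\downarrow0$.

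Let $c=C(w)$. For every $p$ and $t$,
$$e^{-t}p\overline F(p)\le c\overline F(p)+e^{-t}\Phi(ce^t).$$
Consequently $v(B)\le cB+\int_0^\infty e^{-t}\Phi(ce^t)\,dt$. For $t\ge0$ we have
$$\Phi(ce^t)=\int_w^\infty e^{-s}\,\mathbf 1\{C(s)>ce^t\}\,ds .$$
By Fubini's theorem,
$$\int_0^\infty e^{-t}\Phi(ce^t)\,dt=\int_w^\infty e^{-s}\Big(1-\frac{c}{C(s)}\Big)ds=e^{-w}-c\beta(w).$$
Take $B=\beta(w)$. □

**Proof of Lemma 7.** Let $y=p\rho(p)\ge1$. Lemma 1 with $c'=0$ gives $1\le p\overline F(p)\,e^{y-1}/y$, that is, $ye^{1-y}\le Pe^{1-P}$. The function $ye^{1-y}$ is strictly decreasing on $[1,\infty)$, so $y\ge P$.

We bound the profit at price $rp$ and cost $wp/P$. It is non-positive if $r\le w/P$, so suppose $r>w/P$. If $r\le1$, then $rp\overline F(rp)\le1$ gives
$$\overline F(rp)\Big(rp-\frac{wp}{P}\Big)\le1-\frac{w}{rP}\le1-\frac wP .$$
If $r\ge1$, then (3) and $y\ge P$ give
$$\overline F(rp)\Big(rp-\frac{wp}{P}\Big)\le Pe^{1-P}e^{-P(r-1)}\Big(r-\frac wP\Big)=(Pr-w)\,e^{1-Pr}\le e^{-w}.\qquad\square$$

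**Proof of Lemma 9.** For $\gamma\in\{e,3\}$ we have $1\le P_\gamma(w)\le1+3w/4$. This gives the range and integrability conditions. It also gives (8) on the constant part of a truncated profile, where (8) reads $P_3(m)\le1+w$.

For $P_\gamma$ itself, (8) is equivalent to
$$(1+s)\,e^{1-e^{-s}}-e^{-s}\ge\gamma s .\tag{12}$$
Since $e<3$, it suffices to prove (12) for $\gamma=3$ when $s\le1$, and for $\gamma=e$ when $s\ge1$.

Let $0\le s\le1$ and $\xi=1-e^{-s}$. Using $e^\xi\ge1+\xi+\xi^2/2$, the left side of (12) is at least
$$s+(2+s)\xi+(1+s)\xi^2/2 .$$
The function $2s-(2+s)\xi$ and its derivative vanish at 0, and its second derivative is $se^{-s}\le s$. Thus $(2+s)\xi\ge2s-s^3/6$. Also $\xi\ge s/(1+s)$, so $(1+s)\xi^2/2\ge s^2/4\ge s^3/6$. The sum is at least $3s$.

Let $s\ge1$. Using $e^{-e^{-s}}\ge1-e^{-s}$ and $(1+s)e^{-s}\le2/e$, the left side of (12) is at least
$$e(1+s)-2-e^{-1}\ge es .\qquad\square$$

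**Proof of Lemma 10.** We first show by induction on $x$ that $J^*_\lambda(x)$ is non-decreasing in $\lambda$, and that $J^*_\lambda(x)/\lambda$ is non-increasing. Both facts appear in Farias and Van Roy (2010). Let $\lambda'>\lambda$, and assume both statements for $x-1$.

- If $J^*_{\lambda'}(x)<J^*_\lambda(x)$, then $\Delta_{\lambda'}(x)<\Delta_\lambda(x)$. By (4), $J^*_{\lambda'}(x)\ge J^*_\lambda(x)$, a contradiction.
- If $J^*_{\lambda'}(x)/\lambda'>J^*_\lambda(x)/\lambda$, then $\Delta_{\lambda'}(x)/\lambda'>\Delta_\lambda(x)/\lambda\ge0$, so $\Delta_{\lambda'}(x)>\Delta_\lambda(x)$. By (4), $J^*_{\lambda'}(x)/\lambda'\le J^*_\lambda(x)/\lambda$, again a contradiction.

We now apply Lemma 3 to $K_n(b)=M_n(b)\tilde J(n,b)$. These functions are Laplace transforms of positive measures, so they have the required shape. Differentiating under the integral gives
$$K_{n+1}(b)+K_n'(b)=-M_n(b)\,E_z[\lambda\Delta_\lambda(x)].$$

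Fix a state, and let $p=\pi_{\rm db}(z)$ and $c=c(p)$. Put $X=\lambda/\mu(z)$ and $Y=J^*_\lambda(x)/\tilde J(z)$. Both have mean one. By (2), (4) and (5), $\Phi(c)/\Phi(\Delta_\lambda(x))=X/Y$. Using $\mu p\overline F(p)=\tilde J+\mu c\overline F(p)$ and then Lemma 1,
$$\tilde J+\overline F(p)E_z[\lambda\Delta_\lambda(x)]-\mu p\overline F(p)=\Phi(c)\,E_z\big[\lambda\rho(p)(\Delta_\lambda(x)-c)\big]\le\tilde J\,E_z\Big[X\log\frac XY\Big].$$

Both $Y$ and $X/Y$ are non-decreasing in $\lambda$. Chebyshev's association inequality gives $E_z[X/Y]\,E_z[Y]\le E_z[X]$, so $E_z[X/Y]\le1$. Therefore
$$E_z[X\log Y]\ge E_z[X(1-1/Y)]\ge0 .$$

The posterior is Gamma with shape $a'=a+n$, and
$$E_z[X\log X]=\frac{\Gamma'(a')}{\Gamma(a')}+\frac1{a'}-\log a'\le\frac1{2a'}\le\frac1{2a}.$$
Here we used $\Gamma'(a')/\Gamma(a')\le\log a'-1/(2a')$ (Abramowitz and Stegun 1964, 6.3.21). Since $\tilde J\le\mu p\overline F(p)$, condition (6) holds with $\epsilon=1/(2a)$. □

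### C Proofs for Section 6

In both examples we omit the normalizing constant of the prior. It affects neither prices nor revenue ratios.

**Proof of Proposition 1.** Let $\overline F(p)=e^{-p/e}$, so that $\Phi(c)=e^{-c/e}$ for $c\ge0$. Put $L=2e^3$ and $\ell=2e^2$. By (4), $J^*_L(1)=2e$.

Give weight $1/\delta$ to $\lambda=\delta$ and weight $10/L$ to $\lambda=L$. Write $s=10e^{-Lb}$. As $\delta\downarrow0$, uniformly for $b$ in compact sets,
$$M_1(b)=e^{-\delta b}+s\to1+s,\qquad M_0(b)\tilde J(0,b)\to\tilde U(s):=1+e^{-2}s .$$
By (9) and $0\le1-e^{-\delta b_t}\le\delta t$, the optimal value converges to $U(10)$, where
$$U(s)=\sup_{p(\cdot)}\int_0^\infty e^{-t}p_t\overline F(p_t)\big(1+se^{-Lb_t}\big)dt,\qquad b_0=0 .$$
The decay balancing schedules converge pointwise to the schedule determined by $\Phi(c(p))=\tilde U(s)/(1+s)$. By dominated convergence in (10), their revenues converge to the value $D$ of that schedule in the limiting problem. It suffices to show that $U(10)-D>U(10)/1000$.

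*An upper bound on $U$.* As a supremum of affine functions, $U$ is convex. It is non-decreasing, and $U(0)=1$. The argument of Lemma 2 gives
$$\ell\,U'(s)=\Big(1+\frac1s\Big)\log\frac{1+s}{U(s)}\tag{13}$$
at points of differentiability. The right side is continuous and $U$ is convex, so (13) holds for all $s>0$.

Let $y_0=1$, and take $y_1,\dots,y_{10}$ as follows.

| $j$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|---|---|
| $y_j$ | 1.084 | 1.179 | 1.282 | 1.391 | 1.504 | 1.620 | 1.739 | 1.860 | 1.982 | 2.106 |

Direct evaluation shows that, for each $j$,
$$\ell\,(y_j-y_{j-1})\ge\Big(1+\frac1j\Big)\log\frac{1+j}{y_j}.$$
It follows by induction that $U(j)\le y_j$. Indeed, at a first failure, convexity and (13) would give
$$y_j-y_{j-1}<U(j)-U(j-1)\le U'(j)<y_j-y_{j-1}.$$
Comparing $y_j$ with $\tilde U(j)$, and using convexity between integers, we obtain $U/\tilde U\le0.912$ on $[3,5]$ and $U/\tilde U\le0.898$ on $[5,10]$.

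*A lower bound on the loss.* Along the limiting decay balancing path, $\dot s=-\ell s\,\tilde U(s)/(1+s)$. The path therefore reaches $s$ at time
$$t(s)=\frac1\ell\Big[\log\frac{10}{s}+(e^2-1)\log\frac{\tilde U(10)}{\tilde U(s)}\Big].$$
For exponential reservation prices, (7) is an equality. Subtracting (10) from (11) in the limiting problem gives
$$U(10)-D=\int_0^\infty e^{-t}\,\tilde U\,\psi(U/\tilde U)\,dt=\frac1\ell\int_0^{10}e^{-t(s)}\,\psi\Big(\frac{U(s)}{\tilde U(s)}\Big)\Big(1+\frac1s\Big)ds .$$
We have $e^{-t(5)}>0.82$, $e^{-t(3)}>0.73$, $\psi(0.898)>0.0055$ and $\psi(0.912)>0.0041$. Hence
$$U(10)-D\ge\frac{0.82\cdot0.0055\,(5+\log2)+0.73\cdot0.0041\,(2+\log\frac53)}{2e^2}>0.0022 .$$
Since $U(10)\le2.106$, every sufficiently small $\delta$ gives the required instance. □

**Proof of Proposition 2.** Take $\alpha=1$ and leave the unit of money unnormalized. Here $c(p)=(p-1)/2$ and $\overline F(p)/\rho(p)=1/(2+2p)$. Equations (4) and (5) give
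$$J^*_\lambda(1)=\frac{\sqrt{1+\lambda}-1}{2},\qquad 1+\pi_{\rm db}(z)=\frac{\mu(z)}{2\tilde J(z)} .$$
In particular, $J^*_\lambda(1)\ge\sqrt\lambda/5$ for $\lambda\ge1$. Let the prior have density $\lambda^{-3/2}$ on $[1,\Lambda]$, with $\Lambda$ large, and write $\sigma=b+1/\Lambda$.

By (10), decay balancing earns at most $\int_0^\infty\pi_{\rm db}(0,b)M_1(b)\,db$.

For $b\ge1$, the posterior density is a non-increasing function times $e^{-\lambda b}$ on $[1,\infty)$. Its mean is therefore at most $1+1/b\le2$. Since $\tilde J\ge1/5$, the price is at most 5. This range contributes at most $5M_0(0)\le10$.

For $b\le1$,
$$M_1(b)\le e\int_0^\infty\lambda^{-1/2}e^{-\lambda\sigma}d\lambda=e\sqrt{\pi/\sigma},\qquad M_0(b)\tilde J(0,b)\ge\frac{e^{-2}}{5}\log\max\{2,1/\sigma\}.$$
The second bound comes from integrating over $1\le\lambda\le\max\{2,1/\sigma\}$ only. Since $\pi_{\rm db}M_1\le M_1^2/(2M_0\tilde J)$, decay balancing earns
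$$O\Big(1+\int_{1/\Lambda}^{2}\frac{d\sigma}{\sigma\log\max\{2,1/\sigma\}}\Big)=O(\log\log\Lambda).$$

Now use a schedule with $\overline F(p_t)=\Lambda^{t-1}\log\Lambda$ for $0\le t\le1/2$, so that $\sigma_t=\Lambda^{t-1}$. For large $\Lambda$, both $\sigma_t$ and $\overline F(p_t)$ are at most $1/4$ on this interval. Then
$$p_t\overline F(p_t)=\sqrt{\overline F(p_t)}-\overline F(p_t)\ge\tfrac12\sqrt{\sigma_t\log\Lambda},\qquad M_1(b_t)\ge e^{-1}\int_1^{1/\sigma_t}\lambda^{-1/2}d\lambda\ge\frac{1}{e\sqrt{\sigma_t}} .$$
This schedule earns at least $(1-e^{-1/2})\sqrt{\log\Lambda}/(2e)$. The ratio $J^{\pi_{\rm db}}(z_0)/J^*(z_0)$ therefore tends to zero as $\Lambda\to\infty$. □
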